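# A SHARP LINE SEARCH THRESHOLD FOR HYBRID CONJUGATE GRADIENT METHODS ON CONVEX QUADRATICS AND ITS APPLICATION TO REGRESSION ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, conjugate gradient (CG) methods reduce the error of a convex quadratic with condition number $\kappa$ by a fixed factor in $O(\sqrt\kappa)$ iterations. We determine how small the strong Wolfe parameter $\sigma\le 1/10$ must be for this to remain true, in the worst case over dimensions and admissible steps. Consider any convex combination of the six classical formulas, with Powell's restart, in which the Polak–Ribière–Polyak, Liu–Storey and Hestenes–Stiefel formulas have total weight bounded away from zero. Such a method keeps the $O(\sqrt\kappa)$ count if and only if $\sigma=O(1/\kappa)$. With the best additional periodic restart, its complexity for relative accuracy $\varepsilon$ is $\Theta((\sqrt\kappa+\kappa\sqrt\sigma)\ln(1/\varepsilon))$. In contrast, the Fletcher–Reeves method with a suitable periodic restart and without Powell's test needs only $O((\sqrt\kappa+\kappa\sigma)\ln(1/\varepsilon))$ iterations. An explicit slow run is given for a three-parameter regression model.

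**Mathematics Subject Classification.** 65K05, 65F10, 90C20, 90C60.

**Keywords.** Hybrid conjugate gradient method, strong Wolfe line search, Powell restart, iteration complexity, least squares.

## 1. Introduction

Conjugate gradient methods for unconstrained optimization are modelled on the problem

$$\min\{f(x)=\tfrac12x^TAx-v^Tx,\ x\in\mathbb R^n\},\tag{1}$$

where $A$ is symmetric positive definite. This includes every linear regression with full column rank. Writing $g_k=\nabla f(x_k)$, the methods generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k .\tag{2}$$

A general purpose code does not know that $f$ is quadratic. It accepts any $\alpha_k>0$ satisfying the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k .\tag{3}$$

With $y_k=g_{k+1}-g_k$, the Fletcher–Reeves, conjugate descent, Dai–Yuan, Polak–Ribière–Polyak, Liu–Storey and Hestenes–Stiefel parameters are

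$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad\beta_k^{\rm CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k},\qquad\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{y_k^Td_k},$$

$$\beta_k^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad\beta_k^{\rm LS}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k},\qquad\beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{y_k^Td_k}.$$

Hybrid methods take convex combinations of these formulas in order to inherit the advantages of each. Andrei [3] combined HS and DY, and Djordjević [9] combined FR and PRP. Ben Hanachi, Sellami and Belloufi [5] proposed the method SCH, which combines LS, FR and PRP, gives FR the weight $1/2$, and uses Powell's restart test [18]. They chose $\sigma=10^{-4}$ in their experiments, far below the customary $0.1$. On a quadratic regression model with three unknowns they report several hundred iterations.

With exact steps, all these methods coincide on (1) and need $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations, where $\kappa$ is the condition number. Steepest descent needs order $\kappa\ln(1/\varepsilon)$. Two questions arise. How accurate must the line search be to preserve this advantage? Does hybridization make a method more tolerant of errors?

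The convergence theorems of Al-Baali [2] and of Gilbert and Nocedal [11] allow a fixed $\sigma$, but give no $\sqrt\kappa$ rate. Lenard [15] and Baptist and Stoer [4] obtained $n$-step convergence results for asymptotically exact searches. Crowder and Wolfe [7] and Powell [17] studied a wrong initial direction, and Greenbaum [12] studied rounding errors. The worst-case bounds of Das Gupta *et al.* [8] assume exact searches. Karimi and Vavasis [14] secure acceleration by switching to accelerated gradient steps. To our knowledge, the joint dependence on $\sigma$ and $\kappa$ has not been determined.

We prove the following worst-case results for problem (1), with $\sigma\le1/10$ and unrestricted dimension.

- A hybrid with Powell's test, whose total weight on PRP, LS and HS is bounded away from zero, reaches a fixed accuracy in $O(\sqrt\kappa)$ iterations **if and only if $\sigma=O(1/\kappa)$**. This covers SCH.
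- With the best additional periodic restart, its complexity is $\Theta((\sqrt\kappa+\kappa\sqrt\sigma)\ln(1/\varepsilon))$.
- For constant weights the lower bound also holds without Powell's test. In particular, it holds for the original PRP, LS and HS methods.
- FR with a suitable periodic restart and without Powell's test needs $O((\sqrt\kappa+\kappa\sigma)\ln(1/\varepsilon))$ iterations.

At $\sigma=\kappa^{-1/2}$, this version of FR therefore gains a digit in $O(\kappa^{1/2})$ iterations, while the hybrids can need order $\kappa^{3/4}$.

Section 2 states the algorithm and proves descent and the upper bounds. Section 3 constructs the worst-case problems. Section 4 treats the regression model, and Section 5 concludes.

## 2. Hybrid methods, algorithm

We consider

$$\beta_k=\sum_{J}\omega_k^J\beta_k^J,\qquad\omega_k^J\ge0,\qquad\sum_J\omega_k^J=1,\tag{4}$$

where $J$ runs over the six formulas. The weights may be chosen by any rule. Put

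$$\gamma_k=\omega_k^{\rm FR}+\omega_k^{\rm CD}+\omega_k^{\rm DY},$$

and let $\bar\gamma\le1$ be an upper bound for all $\gamma_k$. A new *cycle* begins at $x_0$, and at $x_{k+1}$ whenever $\beta_k=0$. Let $m\in\{1,2,\dots,\infty\}$.

**Algorithm H($m$)**

**Step 1.** Given $x_0$, set $d_0=-g_0$ and $k=0$.

**Step 2.** Choose $\alpha_k$ satisfying (3) and set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

**Step 3.** Set $\beta_k=0$ if the current cycle has $m$ steps, or if Powell's test

$$|g_{k+1}^Tg_k|\ge0.2\,\|g_{k+1}\|^2\tag{5}$$

holds. Otherwise compute $\beta_k$ by (4).

**Step 4.** Compute $d_{k+1}$ by (2), increase $k$ by one and return to Step 2.

We write H°($m$) for the same algorithm without the test (5). SCH is an instance of H($\infty$) with $\bar\gamma=1/2$.

### 2.1. The sufficient descent condition

The following assumptions are in force throughout.

**Assumption 1.** *The function $f$ is given by (1), $g_0\ne0$, and the eigenvalues of $A$ lie in $[1/\kappa,1]$, where $\kappa\ge2$.*

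**Assumption 2.** *The line search parameters satisfy $0<\sigma\le1/10$ and $0<\delta\le(1-\sigma)/2$.*

The upper bound $1$ on the eigenvalues is only a scaling of $f$. Let $x^*$ be the minimizer, and define the relative line search error $e_k$ by $g_{k+1}^Td_k=e_kg_k^Td_k$. Since

$$f(x_{k+1})-f(x_k)=\tfrac12(1+e_k)\alpha_kg_k^Td_k,$$

conditions (3) along a descent direction are equivalent to $|e_k|\le\sigma$.

As long as the gradients are nonzero, put

$$F_k=2(f(x_k)-f(x^*)),\quad G_k=\|g_k\|^2,\quad p_k=\frac{d_k}{G_k},\quad\tau_k=\alpha_kG_k,\quad t_k=\frac{\beta_k}{\beta_k^{\rm FR}},$$

$$\xi_k=\frac{g_{k+1}^Tg_k}{G_{k+1}},\quad u_k=-g_k^Tp_k,\quad a_k=(1-e_k)u_k,\quad b_k=(1+e_k)u_k .$$

Then $x_{k+1}=x_k+\tau_kp_k$, and

$$y_k=\tau_kAp_k,\qquad p_{k+1}=t_kp_k-\frac{g_{k+1}}{G_{k+1}},\qquad p_k^Ty_k=a_k,\qquad F_k-F_{k+1}=b_k\tau_k .\tag{6}$$

Test (5) reads $|\xi_k|\ge1/5$, and formula (4) becomes

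$$t_k=\Big(\omega_k^{\rm FR}+\frac{\omega_k^{\rm CD}}{u_k}+\frac{\omega_k^{\rm DY}}{a_k}\Big)+(1-\xi_k)\Big(\omega_k^{\rm PRP}+\frac{\omega_k^{\rm LS}}{u_k}+\frac{\omega_k^{\rm HS}}{a_k}\Big).\tag{7}$$

Descent follows from an induction of the kind used in [2].

**Theorem 1.** *For H($m$), and for H°($m$) with the FR formula, we have $|u_k-1|\le2\sigma$. In particular, $g_k^Td_k\le-0.8\|g_k\|^2$. Moreover,*

$$a_k,b_k\in[0.72,1.32],\qquad|a_k-1|,\,|b_k-1|\le4\sigma,\qquad0\le t_k\le\tfrac53 .\tag{8}$$

*Proof.* We have $u_0=1$. If $|u_k-1|\le2\sigma$, the bounds on $a_k$ and $b_k$ follow from $|e_k|\le\sigma\le0.1$. Either $t_k\in\{0,1\}$, or (7) holds with $|\xi_k|<0.2$. Hence $0\le t_k\le1.2/0.72=5/3$. By (6), $u_{k+1}-1=t_ke_ku_k$, whose absolute value is at most $\frac53\cdot1.2\,\sigma=2\sigma$. □

### 2.2. Convergence analysis

Fix a method and $0<\varepsilon\le1/2$. Let $\mathcal N(\kappa,\sigma,\varepsilon)$ be the supremum of the first index $k$ with $F_k\le\varepsilon F_0$. The supremum is over all dimensions, all problems and starting points satisfying Assumption 1, and all steps satisfying (3). A run of H° that loses descent before reaching this accuracy counts as infinite.

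The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. Define

$$D_k=\frac{F_k}{F_{k+1}}-1,\qquad R_k=\frac{F_k}{G_k}\in[1,\kappa],\qquad q_k=\frac{G_k}{\tau_k},\qquad q_k^+=\frac{G_{k+1}}{\tau_k},$$

$$h_k=\frac{g_{k+1}^Tg_k}{\tau_k}=\xi_kq_k^+,\qquad P_k=F_k\|p_k\|^2,\qquad Z_k=P_k+(x_k-x^*)^Tp_k .$$

Exact CG has $h_k=0$ and $Z_k=0$, by identities of Hestenes and Stiefel [13]. We show that approximate versions of these two scalar identities suffice for acceleration.

**Lemma 1.** *For the methods of Theorem 1, we have $Z_0=0$ and*

$$q_k^+D_kR_{k+1}=b_k,\qquad q_k+q_k^+-2h_k\le a_k,\tag{9}$$

$$h_{k+1}=t_k(t_ka_k-1+\xi_k)q_k^++(1-a_{k+1})q_{k+1},\tag{10}$$

$$P_{k+1}=\frac{t_k^2P_k}{1+D_k}+(2u_{k+1}-1)R_{k+1},\tag{11}$$

$$\Big|Z_{k+1}-t_kZ_k-\frac{t_k(t_k-1)P_k}{1+D_k}\Big|\le C\sigma\kappa,\tag{12}$$

$$P_k\le2|Z_k|+\kappa,\qquad|Z_k|\le2P_k+\kappa,\qquad\frac{D_kP_k}{1+D_k}\le2\kappa .\tag{13}$$

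*Proof.* Since $(x_k-x^*)^Tg_k=F_k$, we have $Z_0=0$. The identity in (9) follows from $F_k-F_{k+1}=b_k\tau_k$. The inequality follows from $\|y_k\|^2\le\tau_k^2p_k^TAp_k=\tau_ka_k$.

Next, (6) gives

$$\tau_kp_{k+1}^TAp_k=p_{k+1}^Ty_k=t_ka_k-1+\xi_k,$$

$$t_k\tau_{k+1}p_k^TAp_{k+1}=\Big(p_{k+1}+\frac{g_{k+1}}{G_{k+1}}\Big)^Ty_{k+1}=a_{k+1}-1+\frac{g_{k+2}^Tg_{k+1}}{G_{k+1}} .$$

Eliminating $p_k^TAp_{k+1}$ proves (10). Also

$$\|p_{k+1}\|^2=t_k^2\|p_k\|^2+\frac{1+2t_ke_ku_k}{G_{k+1}},$$

which proves (11).

We have $(x_{k+1}-x^*)^Tp_{k+1}=t_k(Z_k-P_k+\tau_k\|p_k\|^2)-R_{k+1}$ and

$$P_k-\frac{P_k}{1+D_k}=b_k\tau_k\|p_k\|^2,\qquad\tau_k\|p_k\|^2=\frac{a_k\|p_k\|^2}{p_k^TAp_k}\le a_k\kappa .$$

This proves the last inequality of (13). Together with (11), it also shows that the expression inside the absolute value in (12) equals

$$t_k(1-b_k)\tau_k\|p_k\|^2+2(u_{k+1}-1)R_{k+1}.$$

Theorem 1 now gives (12). Finally, $\|x_k-x^*\|^2\le\kappa F_k$ yields $|Z_k-P_k|\le\sqrt{\kappa P_k}\le(\kappa+P_k)/2$, which proves the rest of (13). □

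**Lemma 2.** *Consider $N$ steps of a method of Theorem 1 with $F_N>0$, and let $\ell=\ln(F_0/F_N)$. Suppose that $P_k\le\bar P$ for $k\le N$, and that $q_k^+\le Q$ and $|t_k-1|\le KD_k$ for $k<N$, where $Q\ge1$. Then*

$$N^2\le CQ\bar P\,\ell\,\big(1+(1+K)\ell\big).$$

*Proof.* By (8),

$$1-\frac{t_k^2}{1+D_k}\le\frac{(1+3K)D_k}{1+D_k}\le(1+3K)\ln(1+D_k).$$

Since $2u_{k+1}-1\ge0.6$, relations (9) and (11) give

$$\frac{c}{QD_k}\le P_{k+1}-P_k+\bar P(1+3K)\ln(1+D_k).$$

The numbers $\ln(1+D_k)$ are positive and sum to $\ell$. Therefore

$$\sum_{k<N}\frac1{D_k}\le CQ\bar P\big(1+(1+K)\ell\big).$$

At least half of the indices satisfy $\ln(1+D_k)\le2\ell/N$. If $N\ge2\ell$, these indices have $D_k\le4\ell/N$, so the sum is at least $N^2/(8\ell)$. If $N<2\ell$, the claim follows from $\bar P\ge P_0=R_0\ge1$. □

The next lemma bounds the loss of orthogonality in a step by the progress made in that step.

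**Lemma 3.** *Consider $N$ steps of H($\infty$) with $F_N>0$. Let $\ell=\ln(F_0/F_N)$ and*

$$\Lambda=\min\{N,(1-\bar\gamma)^{-1}\},\qquad K=C_0\sigma\kappa\Lambda,$$

*where $C_0$ is a sufficiently large absolute constant and $1/0=\infty$. Then*

$$\max\{\sigma,\,|\xi_k|,\,|t_k-1|\}\le KD_k\qquad(k<N),\tag{14}$$

$$N^2\le C\kappa\,\ell(1+\ell)\exp(CK\ell).\tag{15}$$

*Proof.* We first bound $q_k$ and $q_k^+$. By (6),

$$a_kq_k=G_kp_k^TAp_k,\qquad a_kq_k^+=G_{k+1}p_k^TAp_k.$$

Hence $a_0q_0\le1$, and the triangle inequality in the $A$-norm gives

$$\sqrt{a_{k+1}q_{k+1}}\le t_k\sqrt{a_kq_k^+}+1 .$$

If $t_k\ne0$, then $|\xi_k|<1/5$, and (9) gives $q_k^+\le5a_k/3$. Thus $q_k\le C$ for all $k$. From $\|g_{k+1}\|\le\|g_k\|+\|y_k\|$ we then get $\sqrt{q_k^+}\le\sqrt{q_k}+\sqrt{a_k}\le C$.

Next we bound $h_k$. We have $h_0=e_0q_0=O(\sigma)$. If $t_k=0$, then (10) gives $h_{k+1}=O(\sigma)$. Otherwise $|\xi_k|<1/5$, and (7) gives

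$$t_k=1-(1-\gamma_k)\xi_k+O(\sigma).\tag{16}$$

In this case $t_ka_k-1+\xi_k=\gamma_k\xi_k+O(\sigma)$, and (10) becomes

$$h_{k+1}=\gamma_k\big(1-(1-\gamma_k)\xi_k\big)h_k+O(\sigma).$$

The coefficient of $h_k$ lies between $0$ and $1-\frac45(1-\bar\gamma)$. Consequently $|h_k|\le C\sigma\Lambda$ for $k<N$.

By (9), $c\le1/q_k^+\le C\kappa D_k$. It follows that $\sigma\le C\sigma\kappa D_k$ and

$$|\xi_k|=\frac{|h_k|}{q_k^+}\le C\sigma\kappa\Lambda D_k.$$

Also $|t_k-1|\le5|\xi_k|+C\sigma$, by (16) if there is no restart and by (5) if there is one. This proves (14).

Finally, put $Y_k=\kappa+|Z_k|$, so that $Y_0=\kappa$ and $P_k\le2Y_k$. There are two cases.

**Case 1.** If $D_k\le1$, then (12) and (14) give

$$Y_{k+1}\le(1+CKD_k)Y_k\le(1+D_k)^{2CK}Y_k .$$

**Case 2.** If $D_k>1$, then (13) gives $P_k/(1+D_k)\le2\kappa$. By (11) and (13), $Y_{k+1}\le C\kappa$.

Iterating Case 1 from the last occurrence of Case 2, or from the start, we obtain $P_k\le C\kappa\exp(CK\ell)$ for $k\le N$. Lemma 2 and the inequality $1+K\ell\le\exp(K\ell)$ give (15). □

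**Theorem 2.** *The following bounds hold. In (i)–(iii) we assume $\bar\gamma<1$, and the constants depend only on $\bar\gamma$.*

*(i) For H($\infty$),*

$$\mathcal N\le C\sqrt\kappa\;\varepsilon^{-C\sigma\kappa}\ln(1/\varepsilon).$$

*(ii) For H°($\infty$), if $\sigma\le c\,\varepsilon/\kappa$, then $\mathcal N\le C\sqrt\kappa\ln(1/\varepsilon)$.*

*(iii) For H($m$) with $m=\lceil\min\{\sqrt\kappa,\sigma^{-1/2}\}\rceil$,*

$$\mathcal N\le C(\sqrt\kappa+\kappa\sqrt\sigma)\ln(1/\varepsilon).$$

*(iv) For H($m$) with arbitrary weights and $m=\lceil\min\{\sqrt\kappa,\sigma^{-1/3}\}\rceil$,*

$$\mathcal N\le C(\sqrt\kappa+\kappa\sigma^{1/3})\ln(1/\varepsilon).$$

*Proof.* If $F_N>\varepsilon F_0$, then $\ell<\ln(1/\varepsilon)$, and (15) gives (i).

For (ii), a run of H°($\infty$) is also a run of H($\infty$) until (5) first holds. While $F_{k+1}>\varepsilon F_0$, we have $D_k<1/\varepsilon$. Then (14) gives $|\xi_k|\le C\sigma\kappa/\varepsilon<1/5$ if $c$ is small. Thus (i) applies, and its factor $\varepsilon^{-C\sigma\kappa}$ is bounded.

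In (iii) and (iv), each cycle is the beginning of a run of H($\infty$), so Lemma 3 applies to it. In both cases $m^2\le4\kappa$ and $K\le C\kappa/m^2$. We claim that the logarithmic decrease over a complete cycle satisfies

$$\ell\ge cm^2/\kappa .\tag{17}$$

If the cycle ends by (5), its last step has $D_k\ge1/(5K)$ by (14), and (17) follows. Otherwise the cycle has $m$ steps. We may assume $\ell\le m^2/\kappa$. Then $\ell$ and $K\ell$ are bounded, and (15) gives (17).

At most $C\kappa m^{-2}\ln(1/\varepsilon)$ cycles are therefore needed, each with at most $m$ steps. □

Without Powell's test, the FR method never uses the sensitive ratio $\xi_k$. This leads to a better bound.

**Theorem 3.** *For H°($m$) with $\beta_k=\beta_k^{\rm FR}$ and $m=\lceil\min\{\sqrt\kappa,1/\sigma\}\rceil$,*

$$\mathcal N\le C(\sqrt\kappa+\kappa\sigma)\ln(1/\varepsilon).$$

*Proof.* A cycle consists of the first $m$ steps of a run with $t_k=1$, and $\sigma m\le2$. Put $W_k=1+|h_k|$, so that $W_0\le C$. By (9), $q_k+q_k^+\le2W_k$. Relation (10) reads

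$$h_{k+1}=h_k+(a_k-1)q_k^++(1-a_{k+1})q_{k+1}.$$

Hence $(1-8\sigma)W_{k+1}\le(1+8\sigma)W_k$, and $q_k^+\le C$ for $k<m$. By (12), $|Z_k|\le C\sigma\kappa k$, so (13) gives $P_k\le C\kappa$ for $k\le m$. Lemma 2 with $K=0$ yields (17), and we conclude as before. □

## 3. Worst-case analysis

We construct runs in which every cycle repeats the previous one, up to scale and signs. With exact steps, such runs go back to Akaike [1] and Forsythe [10]. The next lemma extends their construction to an inexact last step.

Let $s\ge1$ and $A=\operatorname{diag}(\lambda_0,\dots,\lambda_s)$, where $0<\lambda_0<\dots<\lambda_s$. Put

$$\chi(\lambda)=\prod_{i=0}^s(\lambda-\lambda_i),\qquad w_i=\frac1{|\chi'(\lambda_i)|}.$$

Fix a real $\zeta$ with $\zeta\lambda_i\ne1$ for all $i$. Let $\langle\cdot\rangle$ denote the average over the eigenvalues with weights proportional to $w_i/|1-\zeta\lambda_i|$, and define

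$$M=\langle\lambda\rangle,\qquad H=\langle\lambda^{-1}\rangle^{-1}<M,\qquad V=\langle\lambda^2\rangle-M^2 .$$

**Lemma 4.** *Suppose that $\zeta M<1$ and that the squared components $g_{0,i}^2$ are proportional to $|1-\zeta\lambda_i|w_i$. Take $s-1$ exact CG steps, and then a step along the next CG direction with relative error*

$$e=\frac{\zeta(M-H)}{1-\zeta H}.\tag{18}$$

*Then $g_{s,i}^2=\rho^2g_{0,i}^2$ for every $i$, so that $F_s=\rho^2F_0$. Here*

$$\rho=\frac{\sum_i\operatorname{sgn}(\chi'(\lambda_i))\,w_i/\lambda_i}{\sum_i\operatorname{sgn}(1-\zeta\lambda_i)\,w_i/\lambda_i},\qquad\text{and}\qquad\xi_{s-1}=\frac{\zeta(1-\zeta H)V}{(M-H)\langle(1-\zeta\lambda)^2\rangle}.\tag{19}$$

*Proof.* Scale so that $g_{0,i}^2=|1-\zeta\lambda_i|w_i$. Define $z_i=1/(\chi'(\lambda_i)g_{0,i})$, so that $z_i^2=w_i/|1-\zeta\lambda_i|$. Let $\mathcal K_j=\operatorname{span}\{g_0,\dots,A^{j-1}g_0\}$.

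Lagrange interpolation gives $\sum_i\lambda_i^j/\chi'(\lambda_i)=0$ for $0\le j<s$. Hence $z\perp\mathcal K_s$ and $Az\perp\mathcal K_{s-1}$.

Let $\hat g$ be the gradient after $s$ exact steps. The vectors $g_0,\dots,g_{s-1},\hat g$ are nonzero and mutually orthogonal. Therefore $\hat g$ is parallel to $z$, and

$$\operatorname{span}\{g_{s-1},\hat g\}=\mathcal K_{s-1}^\perp=\operatorname{span}\{z,Az\}.$$

The functional $\Phi(g)=z^TA^{-1}g$ is constant on $g_0+A\mathcal K_s$, with value

$$\Phi(g_0)=\sum_i\frac1{\lambda_i\chi'(\lambda_i)}=-\frac1{\chi(0)}\ne0 .$$

The gradients along the last search line are the vectors $(1-e)\hat g+eg_{s-1}$, where $e$ is the relative error. They are thus exactly the vectors of $\operatorname{span}\{z,Az\}$ on which $\Phi$ equals $\Phi(g_0)$. Since $\zeta H<1$, one of them is

$$g_s=\rho(I-\zeta A)z,\qquad\rho=\frac{\Phi(g_0)}{\Phi((I-\zeta A)z)} .$$

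This is the value of $\rho$ in (19), and $g_{s,i}^2=\rho^2g_{0,i}^2$.

The components of $g_s$ parallel and orthogonal to $z$ are

$$(1-e)\hat g=\rho(1-\zeta M)z,\qquad eg_{s-1}=-\rho\zeta(A-MI)z .$$

Applying $\Phi$ to the first gives $1-e=(1-\zeta M)/(1-\zeta H)>0$. This is (18), and it shows that the step size is positive. If $\zeta\ne0$, the second gives

$$g_s^Tg_{s-1}=e\|g_{s-1}\|^2=\frac{\rho^2\zeta^2V\|z\|^2}{e}.$$

Division by $\|g_s\|^2$ proves the formula for $\xi_{s-1}$. If $\zeta=0$, both sides of that formula vanish. □

We now choose a spectrum with long cycles and little progress, on which a very small error $e$ produces a large $\xi_{s-1}$.

**Lemma 5.** *For each $\Xi\ge1$ there is a constant $C_\Xi$ with the following property. Let $r\ge C_\Xi$ be an integer, let $\kappa\ge C_\Xi r^2$, and put $s=r+4$ and $\zeta=16\,\Xi$. There is a continuous one-parameter family of spectra in $[1/\kappa,1]$ to which Lemma 4 applies, such that*

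$$0<e\le C_\Xi/r^2,\qquad\rho^2\ge\exp(-C_\Xi r^2/\kappa)$$

*throughout the family, with $\xi_{s-1}<1$ at one end and $\xi_{s-1}>\Xi$ at the other.*

*Proof.* Put

$$\mu=\frac1\kappa,\qquad\theta=\frac1{8\zeta r^2},\qquad\nu_j=\theta r^2\sin^2\frac{j\pi}{2r}\quad(0\le j\le r).$$

Then $\theta j^2\le\nu_j\le3\theta j^2$. By the choice of $C_\Xi$, we may assume that $1/r$ and $\mu/\theta$ are as small as needed. For $0<\eta\le1/2$, take

$$\lambda_0=\mu,\quad\lambda_1=\mu+\theta,\quad\lambda_{j+2}=\mu+2\theta+\nu_j\ \ (0\le j\le r),\quad\lambda_{r+3}=1-\eta,\quad\lambda_{r+4}=1 .$$

Call $\lambda_0,\dots,\lambda_{r+2}$ the small eigenvalues. They are at most $1/(2\zeta)\le1/32$, so they satisfy $1/2\le1-\zeta\lambda_i\le1$. The two large eigenvalues satisfy $\zeta\lambda_i\ge8$.

*Weights of the small eigenvalues.* Below, $\asymp$ means equality up to absolute constant factors. Let $\Omega(x)=\prod_j(x-\nu_j)$. The $\nu_j$ are Chebyshev extreme points, so $|\Omega'(\nu_j)|$ equals $|\Omega'(0)|$ for $j\in\{0,r\}$ and half of this otherwise [6]. For $l=1,2$,

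$$|\Omega(-l\theta)|=l\theta\,|\Omega'(0)|\prod_{j=1}^r\Big(1+\frac{l\theta}{\nu_j}\Big)\asymp\theta\,|\Omega'(0)|,$$

because $\theta/\nu_j\le j^{-2}$. The distance from a small eigenvalue to a large one lies in $[1/4,1]$. Hence

$$|\chi'(\lambda_0)|\asymp|\chi'(\lambda_1)|\asymp\theta^2|\Omega'(0)|,\qquad|\chi'(\lambda_{j+2})|\asymp(\nu_j+\theta)(\nu_j+2\theta)|\Omega'(0)| .$$

Uniformly in $\eta$, we obtain

$$w_i\asymp w_0\,i^{-4},\qquad\lambda_i\asymp\theta i^2\qquad(1\le i\le r+2).\tag{20}$$

Let $\varphi(\eta)$ be the total weight of the two large eigenvalues in the average $\langle\cdot\rangle$. If $\varphi\le1/2$, then (20) gives absolute constants $c_1,C_1$ such that

$$c_1\theta\le M\le C_1\theta+\varphi,\qquad\frac\varphi4\le\langle\lambda^2\rangle\le C\theta^2r+\varphi,\qquad H\le C\mu .\tag{21}$$

*Weights of the large eigenvalues.* At $\eta=1/2$ we have $|\chi'(\lambda_0)|\le2\theta^2\,32^{-r-1}$, whereas $|\chi'|\ge4^{-r-4}$ at both large eigenvalues. Thus $\varphi(1/2)\le C\theta^2<C_1\theta$.

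As $\eta\to0$, the two large eigenvalues merge and $\varphi\to1$. Let $\eta_1$ be the largest $\eta<1/2$ with $\varphi(\eta)=C_1\theta$. Our family is $\eta\in[\eta_1,1/2]$, on which $\varphi\le C_1\theta$.

*The values of $e$ and $\xi_{s-1}$.* For small $\mu/\theta$, (21) gives

$$\tfrac12c_1\theta\le M-H\le M\le2C_1\theta .$$

As $r\to\infty$, we have $\zeta M\to0$, $1-\zeta H\to1$ and $\langle(1-\zeta\lambda)^2\rangle\to1$, uniformly on the family. So Lemma 4 applies, and (18) gives $0<e\le C/r^2$.

At $\eta=1/2$, we have $V\le C\theta^2r$, so $\xi_{s-1}\le C\zeta\theta r\le C/r<1$. At $\eta=\eta_1$, we have $V\ge C_1\theta/4-4C_1^2\theta^2$, so $\xi_{s-1}\ge(1-o(1))\zeta/8>\Xi$.

*The value of $\rho$.* By (20) and $\varphi\le1/2$, we have $\sum_iw_i\le C\zeta w_0$. Also $\lambda_i\ge\theta$ for $i\ge1$. Therefore

$$S:=\frac{\lambda_0}{w_0}\sum_{i\ge1}\frac{w_i}{\lambda_i}\le\frac{C\zeta\mu}{\theta}\le\frac{C\zeta^2r^2}{\kappa}.$$

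By (19), $|\rho|\ge(1-S)/(1+S)$. Since $S$ is small, the stated bound follows. □

**Theorem 4.** *Let $m\in\{1,2,\dots,\infty\}$. The lower bound*

$$\mathcal N(\kappa,\sigma,\varepsilon)\ge c\,(\sqrt\kappa+\kappa\sqrt\sigma)\ln(1/\varepsilon)\tag{22}$$

*holds in each of the following cases:*

*(a) for H($m$) with any rule for the weights, with an absolute constant $c$;*

*(b) for H°($m$) with constant weights and $\gamma_k=\gamma<1$, with $c$ depending only on $\gamma$.*

*Proof.* While the steps of a cycle are exact, the six formulas agree and (5) fails. The method then performs linear CG.

We first recover the classical example of Meinardus [16]. In Lemma 4, take $\zeta=0$, $\mu=1/\kappa$ and $\lambda_i=\mu+(1-\mu)\sin^2(i\pi/2s)$. The ratios $g_{s,i}/g_{0,i}=\rho\operatorname{sgn}\chi'(\lambda_i)$ alternate in sign. They are the values at the $\lambda_i$ of a polynomial of degree at most $s$ that equals $1$ at $0$. This polynomial is therefore a multiple of the shifted Chebyshev polynomial $T_s$, and

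$$\rho^2=T_s\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}\ge\cosh^{-2}\frac{3s}{\sqrt\kappa}\ge\exp\Big(-\min\Big\{\frac{6s}{\sqrt\kappa},\frac{9s^2}\kappa\Big\}\Big).\tag{23}$$

Every method (2) has $x_s\in x_0+\mathcal K_s$, and linear CG minimizes $f$ over this set. Since $s$ is arbitrary, $\mathcal N\ge\frac16\sqrt\kappa\ln(1/\varepsilon)$. This proves (22) when $\sigma\kappa$ is below any fixed constant. It remains to prove $\mathcal N\ge c\kappa\sqrt\sigma\ln(1/\varepsilon)$ for large $\sigma\kappa$.

Take $\Xi=1$ in (a) and $\Xi=1+2/(1-\gamma)$ in (b). Let $r=\lceil C_2/\sqrt\sigma\rceil$, with $C_2$ so large that $r\ge C_\Xi$ and $C_\Xi/r^2\le\sigma$. For large $\sigma\kappa$, Lemma 5 applies with $s=r+4$. There are three cases.

**Case 1.** If $m<s$, use the example (23) with $m$ in place of $s$, and take exact steps. Each cycle ends by the periodic restart.

**Case 2.** If $m\ge s$ and we are in (a), use the end of the family in Lemma 5 at which $\xi_{s-1}>1$. The steps of Lemma 4 satisfy (3). Powell's test holds after step $s$, so $d_s=-g_s$.

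**Case 3.** If $m\ge s$ and we are in (b), evaluate (7) along the family of Lemma 5. Here $u_{s-1}=1$ and $a_{s-1}=1-e\in[0.9,1]$, and $t_{s-1}$ depends continuously on the parameter. It is positive at the end where $\xi_{s-1}<1$. At the other end,

$$t_{s-1}\le2\gamma-(\Xi-1)(1-\gamma)<0 .$$

Choose a spectrum with $t_{s-1}=0$. The formula itself then gives $d_s=-g_s$.

In all cases, the cycle has length $s'=\min\{m,s\}\le C/\sqrt\sigma$. It multiplies every $g_{0,i}^2$ by the same factor $\rho^2\ge\exp(-Cs'^2/\kappa)$. Lemma 4 therefore applies to each later cycle with the same $e$, $\xi$ and $\rho$, and

$$F_{js'}\ge\exp(-Cjs'^2/\kappa)F_0\qquad(j\ge0).$$

Since $\kappa/s'^2\ge c\sigma\kappa$ is large, at least $c\kappa s'^{-2}\ln(1/\varepsilon)$ complete cycles are needed. Thus

$$\mathcal N\ge c\,\frac{\kappa}{s'}\ln(1/\varepsilon)\ge c\,\kappa\sqrt\sigma\ln(1/\varepsilon).\qquad\square$$

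The proof of (a) uses only Powell's test and the agreement with linear CG under exact steps. It therefore applies to any other formula for $\beta_k$ with these two features.

Theorems 2 and 4 together give the main result.

**Corollary 1.** *Fix a rule for the weights with $\bar\gamma<1$, such as that of SCH.*

*(i) Fix $\varepsilon\in(0,1/2]$, and let $\sigma=\sigma(\kappa)\le1/10$ with $\kappa\to\infty$. Then H($\infty$) has $\mathcal N=O(\sqrt\kappa)$ if and only if $\sigma=O(1/\kappa)$.*

*(ii) Uniformly in $\kappa\ge2$, $\sigma\le1/10$ and $\varepsilon\le1/2$, the methods H($m$) satisfy*

$$\min_m\mathcal N(\kappa,\sigma,\varepsilon)=\Theta\big((\sqrt\kappa+\kappa\sqrt\sigma)\ln(1/\varepsilon)\big),$$

*with constants depending only on $\bar\gamma$. This order is attained at $m=\lceil\min\{\sqrt\kappa,\sigma^{-1/2}\}\rceil$.*

## 4. Application to regression analysis

A least squares problem with design matrix $X$ of full column rank has Hessian $2X^TX$, so $\kappa=\operatorname{cond}(X)^2$. Every problem (1) arises in this way, up to an additive constant.

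To guarantee a fixed error reduction in $O(\operatorname{cond}(X))$ iterations, the hybrids of Corollary 1 therefore require $\sigma=O(\operatorname{cond}(X)^{-2})$. For the FR method of Theorem 3, $\sigma=O(\operatorname{cond}(X)^{-1})$ is enough.

The slow cycles also occur in small models. The COVID-19 model of [5] fits a parabola to observations at the times $1,\dots,8$. Its normal matrix is

$$X^TX=\begin{pmatrix}8&36&204\\36&204&1296\\204&1296&8772\end{pmatrix},$$

with characteristic polynomial $\lambda^3-8984\lambda^2+138768\lambda-56448$. The eigenvalues are approximately $0.4181$, $15.054$ and $8968.5$, so $\kappa\approx2.1\times10^4$.

Scale the largest eigenvalue to $1$, and apply Lemma 4 in the eigenvector basis with $s=2$ and $\zeta=-1$. Table 1 evaluates formulas (18) and (19).

TABLE 1. A periodic run on the regression model (rounded values).

| Step of the cycle | Relative error $e_k$ | $\xi_k$ | Powell's test | $F_2/F_0$ |
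|---|---|---|---|---|
| First | $0$ | $0$ | fails | |
| Second | $-1.18\times10^{-3}$ | $-0.345$ | holds | $0.895$ |

For any $\sigma\ge1.2\times10^{-3}$, this is an admissible run of every method H($\infty$), including SCH. It takes more than 490 iterations to reduce $f-f(x^*)$ by a factor $10^{12}$, whereas exact CG terminates in three.

The choice $\sigma=10^{-4}$ made in [5] gives $\sigma\kappa\approx2$, which is on the scale of the threshold. That choice excludes the run in Table 1, so the example illustrates the mechanism but does not reproduce the experiments of [5].

## 5. Conclusion

On convex quadratics, hybrid CG methods with Powell's test and a PRP–LS–HS weight bounded away from zero keep their worst-case $\sqrt\kappa$ behaviour, at fixed accuracy, exactly when $\sigma=O(1/\kappa)$. With the best periodic restart, inexact searches add order $\kappa\sqrt\sigma$ iterations per digit.

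The cause is the ratio $g_{k+1}^Tg_k/\|g_{k+1}\|^2$, which enters both the PRP-type formulas and Powell's test. The gradient norm can fall sharply while $f$ barely changes, and a very small step error can then erase the accumulated direction. Periodically restarted FR does not use this ratio and tolerates polynomially larger errors.

Three cases remain unresolved:

- With Powell's test and $\bar\gamma=1$, our bounds leave a gap between $\kappa\sigma^{1/2}$ and $\kappa\sigma^{1/3}$.
- Without periodic restarts, we have not determined the exact complexity when $\sigma\kappa\to\infty$.
- We have not shown that the term $\kappa\sigma$ in Theorem 3 is necessary for every restart period.
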